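# Making asymptotic constraints early: a randomized speedup for exact convex feasibility under Slater's condition, with application to constrained LiGME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EA-type algorithm for the constrained LiGME model satisfies an *early* constraint $x\in C_0$ at every iteration, and an *asymptotic* constraint $\mathfrak Cx\in C\subset\mathbb R^d$ only in the limit. We study the cost of satisfying both exactly when the two convex sets are accessible only through projections. We assume exact arithmetic, $\|\mathfrak C\|_{\rm op}\le1$, and an unknown Slater point of margin $r$ within distance $R\ge r$ of the starting point. With $\kappa=R/r$, the classical finitely convergent methods use $O(\kappa^2)$ projections. We present a randomized algorithm that returns an exactly feasible point after $O(\kappa\log^{3/2}(2\kappa d))$ projections and operator evaluations in expectation. Deterministic algorithms need $\Omega(\kappa^2)$ projections when $d\ge\kappa^2$, and randomized ones need $\Omega(\min\{\kappa^2,\kappa\sqrt{\log d}\})$ when $d\ge\kappa^{20}$. As an application, under the same Slater condition, we turn the asymptotic constraints of the constrained LiGME model into early ones while keeping convergence to a global minimizer.

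## 1. Introduction

This paper concerns the constraints in the estimation model

$$
\operatorname*{minimize}_{x\in C_0,\ \mathfrak Cx\in C}\quad J(x):=\frac12\|y-Ax\|^2+\mu\,\Psi_B\circ\mathfrak L(x). \tag{1.1}
$$

Here $J$ is the cost function of the Linearly involved Generalized Moreau Enhanced (LiGME) model [2], and $\mathfrak C$ is a linear operator into $\mathbb R^d$. The closed convex sets $C_0$ and $C$ are *simple*, which means only that their metric projections can be evaluated. The model (1.1) is the constrained LiGME (cLiGME) model [3].

Yata and Yamada [1] distinguished the *early* constraint set $S_{\rm e}:=C_0$ from the *asymptotic* constraint set $S_{\rm a}:=\{x\mid\mathfrak Cx\in C\}$. Their EA-type algorithm keeps every estimate in $S_{\rm e}$, which matters when the computation is interrupted. Membership in $S_{\rm a}$ is guaranteed only for the limit. To make both constraints early, one must at least be able to compute a point of $S_{\rm a}\cap S_{\rm e}$ in finitely many steps. We ask how many steps this takes.

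Suppose that $\|\mathfrak C\|_{\rm op}\le1$ and that some $z\in C_0$, within distance $R$ of the starting point, is mapped to the center of a ball of radius $r$ in $C$. Put $\kappa:=R/r$. *Approximate* feasibility is then inexpensive. Projection methods converge linearly [4], and restarted accelerated methods [5] reach violation $\varepsilon$ in $O(\kappa\log(R/\varepsilon))$ steps.

For *exact* feasibility, the standard bound is $O(\kappa^2)$. It goes back to the perceptron [6] and holds for the overshooting projection methods of Polyak [7], Crombez [8] and Bauschke et al. [9]. For separating hyperplane oracles, a minimax optimal method is identified in [10]. Cutting plane methods [11] depend on $\kappa$ only logarithmically, but their bounds grow at least linearly with the dimension. The smooth perceptron [12] is nearly linear in the inverse margin, but it needs an explicit list of linear inequalities.

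We show that a nearly linear bound holds for arbitrary simple sets, and that it requires randomization.

- A randomized algorithm finds a point of $S_{\rm a}\cap S_{\rm e}$ with $O(\kappa\log^{3/2}(2\kappa d))$ expected oracle calls, without knowing $R$ or $r$ (Theorem 3.1).
- Deterministic algorithms need $\Omega(\kappa^2)$ calls when $d\ge\kappa^2$. At $d\approx\kappa^2$, randomization thus gives a quadratic speedup up to logarithms. When $d\ge\kappa^{20}$, the better of the new bound and the classical one is optimal among randomized algorithms up to a factor $O(\log d)$ (Theorem 4.1).
- Any sequence in $C_0$ converging to a solution of (1.1) can be corrected so that all its terms satisfy both constraints and its limit is unchanged (Theorem 5.1).

The speedup occurs with only two sets, so it differs from the familiar gain obtained by sampling among many component functions [13].

The idea is to fit two short random segments with a common midpoint approximately into $C$, repeat this logarithmically many times, and average the midpoints. Ewald, Larman and Rogers [14] proved that the directions of segments in the boundary of a convex body form a null set. That result does not cover approximately fitted segments. Our main tool, Theorem 3.2, shows that with high probability the average of the midpoints lies *inside* $C$, even though each fit is only approximate.

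## 2. Preliminaries

### 2.1. Notation

All spaces are finite dimensional real Hilbert spaces, and $\log$ is the natural logarithm. The closed ball with center $c$ and radius $\rho$ is $\mathbb B(c,\rho)$. For a nonempty closed convex set $K$, we write $P_K$ for the metric projection and $h_K(u):=\sup_{v\in K}\langle u,v\rangle$ for the support function. We use $\alpha K+\beta K=(\alpha+\beta)K$ for $\alpha,\beta\ge0$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For a subset $U$ of the unit sphere and $\tau>0$, put

$$
\|g\|_U:=\sup_{u\in U}|\langle u,g\rangle|,\qquad p(U,\tau):=\gamma\{g\mid\|g\|_U\le\tau\},
$$

with $\|g\|_\emptyset:=0$. Then $\|\cdot\|_U$ is a seminorm and $0<p(U,\tau)\le1$. Shrinking $U$ can only increase $p(U,\tau)$.

### 2.2. cLiGME model and the EA-type algorithm

In (1.1), $\Psi_B:=\Psi-\min_v[\Psi(v)+\frac12\|B(\cdot-v)\|^2]$ is the generalized Moreau enhancement of a convex function $\Psi$. Several regularizers are combined in a product space.

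Several constraints $\mathfrak C_jx\in C_j$ are combined in the same way. Given an upper bound $\ell>0$ on the norm of $x\mapsto(\mathfrak C_jx)_j$, set $\mathfrak Cx:=\ell^{-1}(\mathfrak C_jx)_j$ and $C:=\ell^{-1}\prod_jC_j$. Then $\|\mathfrak C\|_{\rm op}\le1$ and $C$ is simple. If $\mathbb B(\mathfrak C_jz,r_j)\subset C_j$ for all $j$, then $\mathbb B(\mathfrak Cz,\min_jr_j/\ell)\subset C$.

**Fact 2.1** ([1, Theorem 3.1]). In the setting of [1, Problem 3.1], assume the overall convexity condition $A^*A-\mu\mathfrak L^*B^*B\mathfrak L\succeq\mathrm O$ and [3, Assumption 3.1]. Then the EA-type algorithm generates a sequence in $C_0$ that converges to a global minimizer of (1.1).

We use this fact only to supply the input sequence in Section 5.

### 2.3. A Gaussian covering bound

The following argument is standard; see [15] and the proof of the dual Sudakov inequality in [16, Section 3.3].

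**Lemma 2.1.** Every ball $\mathbb B(c,R)\subset\mathbb R^d$ contains a set $\mathcal N$ with $|\mathcal N|\le e^{1/2}/p(U,\tau)$ such that each point of the ball is within $\|\cdot\|_U$-distance $2R\tau$ of $\mathcal N$.

*Proof.* Let $S:=\{g\mid\|g\|_U\le\tau\}$. Since $S=-S$,

$$
\gamma(v+S)=e^{-\|v\|^2/2}\int_S\cosh\langle v,g\rangle\,d\gamma(g)\ge e^{-1/2}\gamma(S)\qquad(\|v\|\le1).
$$

Suppose that the points of $\mathcal N\subset\mathbb B(c,R)$ have pairwise $\|\cdot\|_U$-distances greater than $2R\tau$. Then the sets $(y-c)/R+S$, $y\in\mathcal N$, are disjoint, so $|\mathcal N|\le e^{1/2}/\gamma(S)$. A maximal such set has the covering property. ∎

## 3. Random chord algorithm for exact feasibility

### 3.1. Problem, algorithm and main theorem

**Problem 3.1** (Exact feasibility). Let $C_0\subset\mathcal X$ and $C\subset\mathbb R^d$ be closed convex sets, and let $\mathfrak C:\mathcal X\to\mathbb R^d$ be linear with $\|\mathfrak C\|_{\rm op}\le1$. Let $x_0\in C_0$ be given, and let $0<r\le R$ and $\kappa:=R/r$. Assume that an unknown point $z$ satisfies

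$$
z\in C_0,\qquad\|z-x_0\|\le R,\qquad\mathbb B(\mathfrak Cz,r)\subset C. \tag{3.1}
$$

Find $x\in C_0$ with $\mathfrak Cx\in C$. An *oracle call* is one evaluation of $P_{C_0}$, $P_C$, $\mathfrak C$ or $\mathfrak C^*$. Arithmetic is exact.

We need a subroutine that approximately solves $x\in C_0$, $Lx\in K$. Algorithm 1 combines a relaxed primal-dual step [17, 18] with an overshoot of the kind used in [7, 8, 9], and takes a weighted average of the iterates.

> **Algorithm 1:** $\mathrm{Fit}(L,K,\rho,\varepsilon,a)$, where $a\in C_0$ and $\rho,\varepsilon\ge0$
>
> 1. Set $x\leftarrow a$, $w\leftarrow a$, $u\leftarrow0$, $\lambda\leftarrow1$.
> 2. Set $s\leftarrow Lw+u$ and $f\leftarrow s-P_K(s)$. If $\|f\|\le\varepsilon\lambda$, return $(x,a)$.
> 3. With $\omega:=1+\rho/\|f\|$, update in the following order, and go to line 2:
> $$u\leftarrow(1+\omega)f-u,\qquad a\leftarrow P_{C_0}(w-L^*u),\qquad w\leftarrow2a-w,$$
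> $$x\leftarrow\frac{\omega\lambda x+2a}{\omega\lambda+2},\qquad\lambda\leftarrow\omega\lambda+2.$$

> **Algorithm 2:** Random chord algorithm, with input $(x_0,R,r,\delta)$, $0<\delta<1$
>
> 1. Set $q:=(20\kappa d/\delta)^2$ and
> $$T:=\lceil\log_2q\rceil,\qquad\sigma:=5R/q,\qquad\eta:=Rq^{-T-2}. \tag{3.2}$$
> Set $Lx:=\frac12(\mathfrak Cx,\mathfrak Cx,\mathfrak Cx,\mathfrak Cx)$ and $a^{(0)}:=x_0$.
> 2. For $t=1,\dots,T$, draw independent standard Gaussian vectors $g_t,g_t'\in\mathbb R^d$.
>    - If $\sigma\max\{\|g_t\|,\|g_t'\|\}>r/2$, skip the round by setting $x^{(t)}:=a^{(t)}:=a^{(t-1)}$.
>    - Otherwise set $(x^{(t)},a^{(t)}):=\mathrm{Fit}(L,K_t,r/4,\eta/2,a^{(t-1)})$, where
> $$K_t:=\tfrac12\big[(C-\sigma g_t)\times(C+\sigma g_t)\times(C-\sigma g_t')\times(C+\sigma g_t')\big].$$
> 3. Return $\hat x:=\frac1T\sum_{t=1}^Tx^{(t)}$.

A *pass* is one execution of line 2 of Algorithm 1, together with line 3 if it is reached. Within Algorithm 2, a pass evaluates $P_C$ four times and each of $P_{C_0},\mathfrak C,\mathfrak C^*$ at most once. Its remaining work is a bounded number of vector operations.

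**Theorem 3.1.** Consider Problem 3.1.

(i) Algorithm 2 always stops within $4\kappa T^{3/2}=O(\kappa\log^{3/2}(2\kappa d/\delta))$ passes and returns $\hat x\in C_0\cap\mathbb B(z,R)$. With probability at least $1-\delta$,

$$
\mathbb B(\mathfrak C\hat x,\eta)\subset C.
$$

(ii) There is a randomized algorithm, using neither $R$ nor $r$, that stops almost surely and returns a point of $S_{\rm a}\cap S_{\rm e}$ whenever it stops. Its expected number of oracle calls is $O(\kappa\log^{3/2}(2\kappa d))$.

The implied constants are absolute. Section 3.2 proves the geometric part, Section 3.3 analyzes the subroutine, and Section 3.4 combines them.

### 3.2. Midpoints of random chords

The next theorem does not depend on how the midpoints are computed.

**Theorem 3.2.** Let $C\subset\mathbb R^d$ be nonempty, closed and convex. Let $R>0$ and $q\ge400d^2$, and define $T,\sigma,\eta$ by (3.2). Let $g_1,g_1',\dots,g_T,g_T'$ be independent standard Gaussian vectors. For each $t$, let $y_t$ be a Borel function of $(g_s,g_s')_{s\le t}$ with values in a fixed ball $\mathbb B(c,R)$. Let $F_t$ be the event

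$$
\operatorname{dist}(y_t\pm\sigma g_t,C)\le\eta\quad\text{and}\quad\operatorname{dist}(y_t\pm\sigma g_t',C)\le\eta\quad\text{for both signs}. \tag{3.3}
$$

Then $\bar y:=\frac1T\sum_ty_t$ satisfies

$$
\Pr\big(F_1\cap\dots\cap F_T\cap\{\mathbb B(\bar y,\eta)\not\subset C\}\big)\le6/q.
$$

*Proof.* Since $q\ge400$, we have $T+2\le2\log q$ and $\log^2q\le3\sqrt q$. Together with $d\le\sqrt q/20$, these give

$$
2T\le q,\qquad d(T+2)\log q\le q\le2^T. \tag{3.4}
$$

*Step 1: nearly active normals.* For a unit vector $u$, define the slack

$$
\Delta(u,y):=h_C(u)-\langle u,y\rangle\in(-\infty,\infty].
$$

On $F_t$ we have $\langle u,y_t\pm\sigma g_t\rangle\le h_C(u)+\eta$, and likewise for $g_t'$. Hence, on $F_t$,

$$
\sigma\max\{|\langle u,g_t\rangle|,|\langle u,g_t'\rangle|\}\le\Delta(u,y_t)+\eta. \tag{3.5}
$$

Put $\theta:=(2T-1)\eta$ and let $U_0$ be the unit sphere. Define

$$
U_t:=\{u\in U_{t-1}\mid\Delta(u,y_t)\le\theta\}\ \text{ on }F_t,\qquad U_t:=\emptyset\ \text{ otherwise}.
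$$

Suppose that all the $F_t$ hold and that $U_T=\emptyset$. Each unit vector $u$ then has slack greater than $\theta$ at some $y_t$. By (3.5), it has slack at least $-\eta$ at all the others. Therefore

$$
\Delta(u,\bar y)\ge\frac{\theta-(T-1)\eta}{T}=\eta
$$

for all unit $u$, which means that $\mathbb B(\bar y,\eta)\subset C$. It remains to prove $\Pr(U_T\ne\emptyset)\le6/q$.

*Step 2: a potential.* For $0\le t\le T$, set

$$
\tau_t:=q^{\,t-T-1},\qquad Y_t:=\frac1{p(U_t,\tau_t)}\ge1.
$$

These variables are measurable. Indeed, $h_C$ is lower semicontinuous and the sphere is compact, so on $F_1\cap\dots\cap F_t$ the quantity $\|g\|_{U_t}$ is an upper semicontinuous function of $(y_1,\dots,y_t,g)$. We claim that

$$
\mathbb E\big[Y_t^2\mid(g_s,g_s')_{s<t}\big]\le e\,Y_{t-1}. \tag{3.6}
$$

Fix $(g_s,g_s')_{s<t}$, and write $U:=U_{t-1}$ and $\tau:=\tau_{t-1}$. Take $\mathcal N$ from Lemma 2.1, so that $|\mathcal N|\le e^{1/2}Y_{t-1}$. For $y\in\mathcal N$, put

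$$
U(y):=\{u\in U\mid\Delta(u,y)\le\theta+2R\tau\}.
$$

Neither $\mathcal N$ nor these sets depend on $(g_t,g_t')$.

Suppose that $F_t$ holds, and choose $y\in\mathcal N$ with $\|y_t-y\|_U\le2R\tau$. Replacing $y_t$ by $y$ changes the slack of any $u\in U$ by at most $2R\tau$. This has two consequences.

First, $U_t\subset U(y)$, and so $Y_t\le1/p(U(y),\tau_t)$.

Second, every $u\in U(y)$ satisfies

$$
\Delta(u,y_t)+\eta\le2T\eta+4R\tau\le5R\tau=\sigma\tau_t,
$$

where we used $2T\eta\le q\eta=R\tau_0\le R\tau$. By (3.5), both $\|g_t\|_{U(y)}$ and $\|g_t'\|_{U(y)}$ are at most $\tau_t$.

If $F_t$ fails, then $Y_t=1$. In either case,

$$
Y_t^2\le1+\sum_{y\in\mathcal N}\frac{\mathbf 1\{\|g_t\|_{U(y)}\le\tau_t\}\,\mathbf 1\{\|g_t'\|_{U(y)}\le\tau_t\}}{p(U(y),\tau_t)^2}.
$$

Since $g_t$ and $g_t'$ are independent, each summand has conditional expectation $1$. The left side of (3.6) is therefore at most $1+e^{1/2}Y_{t-1}\le eY_{t-1}$, as claimed.

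*Step 3: iteration.* Put $m_t:=\log\mathbb EY_t$. By (3.6) and $(\mathbb EY_t)^2\le\mathbb EY_t^2$, we have $2m_t\le1+m_{t-1}$. Hence $m_T\le1+2^{-T}m_0$.

A standard normal variable lies in $[-\alpha,\alpha]$ with probability at least $\alpha/3$ when $0<\alpha\le1$. Inscribing a cube in $\mathbb B(0,\tau_0)$ gives

$$
p(U_0,\tau_0)\ge\Big(\frac{\tau_0}{3\sqrt d}\Big)^d\ge q^{-(T+2)d}.
$$

By (3.4), $m_0\le2^T$, and thus $\mathbb EY_T\le e^2$.

If $U_T$ contains a unit vector, then $p(U_T,\tau_T)\le\sqrt{2/\pi}\,\tau_T$, where $\tau_T=1/q$. Markov's inequality now yields

$$
\Pr(U_T\ne\emptyset)\le\frac{\sqrt{2/\pi}\;e^2}{q}\le\frac6q.\qquad∎
$$

**Remark 3.1** (Why the directions are drawn in rounds). The theorem fails if $y_t$ may depend on later directions. Take $q=400d^2$ and

$$
C:=\{y\mid\langle s,y\rangle\le R\|s\|\text{ for all }s\in\{0,\pm1\}^d\}.
$$

With probability tending to one as $d\to\infty$, all $2T$ Gaussian vectors have norm at most $2\sqrt d$. The pigeonhole principle, applied to their subset sums, then gives a nonzero $s\in\{0,\pm1\}^d$ whose inner products with all of them are $O(d\,2^{-d/(2T)})$. For large $d$, this is below $\eta/\sigma$.

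The boundary point $y:=Rs/\|s\|$ is at distance at least $R/(2d)\ge2\sigma\sqrt d$ from every other defining hyperplane. So $y_1=\dots=y_T=y$ satisfies (3.3), while $\bar y$ lies on the boundary of $C$.

### 3.3. Analysis of the subroutine

**Proposition 3.1.** Let $\|L\|_{\rm op}\le1$, let $K$ be closed and convex, and let $z\in C_0$ satisfy $\mathbb B(Lz,\rho)\subset K$. In Algorithm 1, give the index $k$ to the variables at the stopping test that follows $k$ executions of line 3, and put $D_k:=\|f_k\|$. If $\|a_0-z\|\le R$, then the following hold.

(a) We have $D_k\le R$, $\ x_k\in C_0\cap\mathbb B(z,R)$, and

$$
\|a_k-z\|^2\le\|a_0-z\|^2-\sum_{i<k}\rho(2D_i+\rho).
$$

(b) We have $\operatorname{dist}(Lx_k,K)\le D_k/\lambda_k$, $\ \lambda_k\ge2k+1$, and

$$
\log\lambda_k\ge\sum_{i<k}\frac{2\rho}{2D_i+\rho}.
$$

*Proof.* (a) The function $Q(w,u):=\|w-z\|^2+2\langle L(w-z),u\rangle+\|u\|^2$ has the two representations

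$$
Q(w,u)=\|Lw+u-Lz\|^2+\big(\|w-z\|^2-\|L(w-z)\|^2\big), \tag{3.7}
$$

$$
Q(w,u)=\|w+L^*u-z\|^2+\big(\|u\|^2-\|L^*u\|^2\big). \tag{3.8}
$$

Both expressions in parentheses are nonnegative.

Suppose that line 3 is executed at index $k$, and put $n:=f_k/D_k$. Since $Lz+\rho n\in K$, the projection inequality gives $\langle n,s_k-Lz\rangle\ge D_k+\rho$. Also $-u_{k+1}=u_k-(2D_k+\rho)n$. By (3.7),

$$
\begin{aligned}
Q(w_k,-u_{k+1})&\le Q(w_k,u_k)-2(2D_k+\rho)(D_k+\rho)+(2D_k+\rho)^2\\
&=Q(w_k,u_k)-\rho(2D_k+\rho).
\end{aligned}
$$

Put $v:=w_k-L^*u_{k+1}$. Then $a_{k+1}=P_{C_0}v$ and $w_{k+1}+L^*u_{k+1}=(2P_{C_0}-\mathrm{Id})v$. Both operators are nonexpansive and fix $z$. By (3.8),

$$
\max\{\|a_{k+1}-z\|^2,\ Q(w_{k+1},u_{k+1})\}\le Q(w_k,-u_{k+1}).
$$

Since $Q(w_0,u_0)=\|a_0-z\|^2$, induction gives the bound on $\|a_k-z\|$ and also $Q(w_k,u_k)\le R^2$. By (3.7), $D_k\le\|s_k-Lz\|\le R$. Finally, $x_k$ is a convex combination of $a_0,\dots,a_k$.

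(b) We show by induction that

$$
\lambda_kLx_k-s_k\in(\lambda_k-1)K. \tag{3.9}
$$

For $k=0$, the left side is zero and $\lambda_0=1$. Put $b_k:=P_K(s_k)$ and $\omega_k:=1+\rho/D_k$. The updates give $s_{k+1}=2La_{k+1}+\omega_ks_k-(1+\omega_k)b_k$. Hence

$$
\lambda_{k+1}Lx_{k+1}-s_{k+1}=\omega_k(\lambda_kLx_k-s_k)+(1+\omega_k)b_k\in(\omega_k\lambda_k+1)K,
$$

which is (3.9) at $k+1$.

Adding $b_k$ to (3.9) gives $\lambda_kLx_k-f_k\in\lambda_kK$, which proves the distance bound. The bounds on $\lambda_k$ follow from $\lambda_{k+1}=\omega_k\lambda_k+2$ and the inequality $\log(1+\xi)\ge2\xi/(2+\xi)$ for $\xi\ge0$. ∎

With $(L,K,\rho,\varepsilon)=(\mathfrak C,C,r,0)$, part (a) shows that Algorithm 1 stops within $\kappa^2+1$ passes, and part (b) shows that its output is feasible. This recovers the classical deterministic bound.

We also need to rescale (3.1) near an almost feasible point.

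**Lemma 3.1.** Let $z,r,R$ be as in Problem 3.1. Let $x\in C_0\cap\mathbb B(z,R)$, and suppose that $\nu:=\operatorname{dist}(\mathfrak Cx,C)\in(0,r]$. Then some $z'\in C_0$ satisfies $\|z'-x\|\le2\kappa\nu$ and $\mathbb B(\mathfrak Cz',\nu)\subset C$.

*Proof.* Put $\alpha:=2\nu/(r+\nu)\in(0,1]$ and $z':=(1-\alpha)x+\alpha z$. Then $\|z'-x\|\le\alpha R\le2\kappa\nu$. The set $C$ contains the ball $(1-\alpha)P_C(\mathfrak Cx)+\alpha\mathbb B(\mathfrak Cz,r)$. Its radius is $\alpha r$, and its center is at distance $(1-\alpha)\nu$ from $\mathfrak Cz'$. Finally, $\alpha r-(1-\alpha)\nu=\nu$. ∎

### 3.4. Proof of Theorem 3.1

(i) We have $\|L\|_{\rm op}\le1$. In a round that is not skipped, all four shifts have norm at most $r/2$, so $\mathbb B(Lz,\rho)\subset K_t$ with $\rho:=r/4$. Proposition 3.1 therefore applies to the successive calls of Algorithm 1, always with the same $z$. Each call stops, because $D_k\le R$ and $\lambda_k\ge2k+1$. All the points $x^{(t)}$ and $a^{(t)}$ lie in $C_0\cap\mathbb B(z,R)$, and so does $\hat x$.

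*Number of passes.* Let $\mathcal P$ consist of all executions of line 3 of Algorithm 1, except the last one in each call. The total number of passes is at most $|\mathcal P|+2T$. Each call starts from the point $a$ left by the previous round, so Proposition 3.1(a) telescopes across the calls:

$$
\sum_{i\in\mathcal P}\rho(2D_i+\rho)\le R^2.
$$

In a call with $k\ge1$ executions of line 3, the stopping test failed at index $k-1$, so $\lambda_{k-1}<2R/\eta$. By Proposition 3.1(b),

$$
\sum_{i\in\mathcal P}\frac{2\rho}{2D_i+\rho}\le T\log\frac{2R}{\eta}\le T(T+1)^2\log2\le T^3,
$$

where we used $q\le2^T$ and $T\ge9$. The Cauchy–Schwarz inequality gives $2\rho^2|\mathcal P|^2\le R^2T^3$. Thus the number of passes is at most $\sqrt8\,\kappa T^{3/2}+2T\le4\kappa T^{3/2}$.

*Probability of success.* By Markov's inequality and $2T\le q$, the probability that some round is skipped is at most

$$
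2T\cdot\frac{4d\sigma^2}{r^2}\le\frac{100\,d\kappa^2}{q}\le\frac\delta4.
$$

The point $y_t:=\mathfrak Cx^{(t)}$ lies in $\mathbb B(\mathfrak Cz,R)$ and is a Borel function of the first $t$ Gaussian pairs. If round $t$ is not skipped, then $\operatorname{dist}(Lx^{(t)},K_t)\le\eta/2$, which implies (3.3). By Theorem 3.2, the inclusion $\mathbb B(\mathfrak C\hat x,\eta)\subset C$ fails with probability at most $\delta/4+6/q\le\delta$.

(ii) For $i=1,2,\dots$, perform the following stage with fresh randomness.

1. Run $\mathrm{Fit}(\mathfrak C,C,0,0,x_0)$ for at most $2^i$ executions of line 3. Let $x$ be the resulting average, and compute $\nu:=\operatorname{dist}(\mathfrak Cx,C)$. If $\nu=0$, return $x$.
2. Run Algorithm 2 with input $(x,2^{i+1}\nu,\nu,1/4)$, and abandon it if it exceeds the pass bound in (i). If it produces $\hat x$ with $P_C(\mathfrak C\hat x)=\mathfrak C\hat x$, return $\hat x$.

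Every returned point is feasible, and stage $i$ uses $O(2^i\log^{3/2}(2^id))$ oracle calls. Proposition 3.1 gives $\|x-z\|\le R$ and $\nu\le R/2^i$.

Let $i_0$ be the first stage with $2^{i_0}\ge\kappa$. For $i\ge i_0$ we have $\nu\le r$, so by Lemma 3.1 the input in step 2 satisfies (3.1) for some point $z'$. Each such stage therefore succeeds with probability at least $3/4$. Stage $i_0+j$ is reached with probability at most $4^{-j}$. Summing the costs of the stages gives $O(\kappa\log^{3/2}(2\kappa d))$. ∎

## 4. Necessity of randomization and of the dimension factor

We consider Problem 3.1 with $\mathcal X=\mathbb R^d$ and $\mathfrak C=\mathrm{Id}$. An *$N$-call algorithm* knows $x_0$, $R$ and $r$, evaluates each of $P_{C_0}$ and $P_C$ at most $N$ times, and outputs a point. Its queries and its output may be arbitrary measurable functions of the earlier answers and, if it is randomized, of a random seed. The proof below uses the resisting oracle method [19] and random rotations as in [13].

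**Theorem 4.1.** Let $N+1\le\kappa^2/64$.

(i) If $d\ge\kappa^2$, then every deterministic $N$-call algorithm outputs an infeasible point on some instance.

(ii) If $d\ge\kappa^{20}$ and $N+1\le\kappa\sqrt{\log d}/32$, then for every randomized $N$-call algorithm there is an instance on which its output is feasible with probability at most $2^{-15}$.

*Proof.* *The instances.* Put

$$
n:=2N+1,\qquad h:=\frac{32(N+1)}{\kappa^2}\le\frac12,\qquad b:=1-h.
$$

Fix a unit vector $e_0$ and let $x_0:=re_0$. For an orthonormal system $e_0,e_1,\dots,e_n$, define $v_0:=e_0$ and $v_j:=e_j-bv_{j-1}$. Then $\|v_j\|^2\le1/h$. Let

$$
H_j:=\{y\mid\langle v_j,y\rangle\ge rb^{2j}\},\qquad G_j:=\mathbb B(x_0,2R)\cap\bigcap_{0\le i\le j,\ j-i\text{ even}}H_i.
$$

Take $C_0:=G_{n-1}$ and $C:=G_n$. Since $\langle v_j,x_0\rangle=r(-b)^j$, we have $x_0\in C_0$.

Put $V:=2r/\sqrt h$ and $z:=Ve_0+V(1+b)\sum_{j=1}^ne_j$. Then $\langle v_j,z\rangle=V$ for all $j$, and $\|z-x_0\|^2\le4V^2(n+1)=R^2$. Every $y\in\mathbb B(z,r)$ satisfies $\langle v_j,y\rangle\ge r/\sqrt h\ge r$. Hence $\mathbb B(z,r)\subset C_0\cap C$, and (3.1) holds.

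*A simulated run.* Assign levels to the actions of the algorithm as follows.

- The $(k+1)$st call of $P_C$ has level $2k+1$.
- A call of $P_{C_0}$ made after exactly $k$ calls of $P_C$ has level $2k$.
- The output has level $n-1$.

Answer each call of level $j$ with $P_{G_j}$. Record all the answers, and also the output if it lies in $\mathbb B(x_0,2R)$. At most $n$ vectors are recorded. Levels never decrease during the run, so the recorded vectors of level less than $i$ depend only on the seed and on $e_1,\dots,e_{i-1}$.

Put $\zeta:=rh^2b^{2n}$. Call the run *good* if $|\langle e_i,y\rangle|\le\zeta$ whenever $1\le i\le n$ and $y$ is a recorded vector of level less than $i$.

Consider a good run and an answer $y$ of level $j$. For $j<k\le n$, the recursion for $v_k$ gives

$$
|\langle v_k,y\rangle-(-b)^{k-j}\langle v_j,y\rangle|\le\zeta/h.
$$

If $k-j$ is even, then $y\in H_j$ implies

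$$
\langle v_k,y\rangle\ge rb^{k+j}-rhb^{2n}\ge rb^{k+j+1}\ge rb^{2k}.
$$

Thus $y$ belongs to the queried set $C_0$ or $C$. That set is contained in $G_j$, so $y$ is the true projection. A good simulated run therefore coincides with the true run.

If the output $y$ of a good run lies in $C_0$, then

$$
\langle v_n,y\rangle\le\zeta-b\langle v_{n-1},y\rangle<\zeta<rb^{2n},
$$

and $y\notin C$. So the output of a good run is infeasible.

(i) Choose $e_1,\dots,e_n$ in turn, with $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to all recorded vectors of level less than $i$. This is possible because $2n<d$. The resulting run is good.

(ii) Choose $e_i$ uniformly on the unit sphere of $\{e_0,\dots,e_{i-1}\}^\perp$, a subspace of dimension at least $d/2$. Condition on the seed and on $e_1,\dots,e_{i-1}$. For a recorded vector $y$ of level less than $i$, the variable $\langle e_i,y\rangle=\langle e_i,y-x_0\rangle$ has second moment at most $8R^2/d$. Markov's inequality and a union bound give

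$$
\Pr(\text{the run is not good})\le\frac{8n^2\kappa^2}{d\,h^4b^{4n}}\le\frac{\kappa^{10}}{2^{15}d}\exp\Big(\frac{512(N+1)^2}{\kappa^2}\Big)\le2^{-15}.
$$

The second inequality uses $n\le h\kappa^2/16$, $h\ge32/\kappa^2$ and $b\ge e^{-2h}$. The third holds because $\kappa^{10}$ and the exponential are both at most $\sqrt d$. By averaging, some fixed orthonormal system has success probability at most $2^{-15}$. ∎

**Remark 4.1.** Let $\kappa$ be larger than a suitable absolute constant, and let $d\ge\kappa^{20}$. The deterministic complexity of Problem 3.1 is then $\Theta(\kappa^2)$. Its randomized complexity, at success probability $1/2$, lies between constant multiples of

$$
\min\{\kappa^2,\ \kappa\log^{1/2}d\}\qquad\text{and}\qquad\min\{\kappa^2,\ \kappa\log^{3/2}d\}.
$$

In particular, no bound independent of the dimension can improve on the order $\kappa^2$.

## 5. Application to early enforcement of all constraints in cLiGME

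**Theorem 5.1.** Let $(x_k)_{k\in\mathbb N}\subset C_0$ converge to a global minimizer $x^\diamond$ of (1.1), for example as in Fact 2.1. Assume the setting of Problem 3.1, with $r$ and $R$ known and $R\ge\sup_k\|x_k-z\|$. Put $\nu_k:=\operatorname{dist}(\mathfrak Cx_k,C)$.

(a) Run Algorithm 2 once, and set

$$
\tilde x_k:=\frac{\eta x_k+\nu_k\hat x}{\eta+\nu_k},
$$

which takes two further oracle calls for each $k$. Then $\tilde x_k\to x^\diamond$. With probability at least $1-\delta$, we have $\tilde x_k\in S_{\rm a}\cap S_{\rm e}$ for all $k$ simultaneously.

(b) For any $k$, one can compute a point $\check x_k\in S_{\rm a}\cap S_{\rm e}$ with

$$
\|\check x_k-x_k\|\le4\kappa\nu_k,
$$

using $O(\kappa\log^{3/2}(2\kappa d))$ oracle calls in expectation, uniformly in $k$. In particular, $\check x_k\to x^\diamond$.

*Proof.* Since $x^\diamond$ is feasible, $\nu_k\to0$. Both convergence claims follow from this and the displayed formulas. If $\nu_k=0$, then $x_k$ is already feasible, so assume $\nu_k>0$.

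(a) By convexity, $\tilde x_k\in C_0$. With the unit vector $n:=(\mathfrak Cx_k-P_C(\mathfrak Cx_k))/\nu_k$, we have

$$
\mathfrak C\tilde x_k=\frac{\eta\,P_C(\mathfrak Cx_k)+\nu_k(\mathfrak C\hat x+\eta n)}{\eta+\nu_k}.
$$

This point lies in $C$ on the event of Theorem 3.1(i), and that event does not depend on $k$.

(b) Put $r_k:=\min\{\nu_k,r\}$. Condition (3.1) holds for the data $(x_k,2\kappa r_k,r_k)$ with some point $z_k$: use Lemma 3.1 if $\nu_k\le r$, and take $z_k=z$ otherwise. Repeat Algorithm 2 with these data and $\delta=1/2$ until its output is feasible. The expected number of runs is at most two. Both the output and $x_k$ lie in $\mathbb B(z_k,2\kappa r_k)$, which gives the distance bound. ∎

Part (b) needs to be applied only at the iteration where the computation is interrupted. Its displacement bound is within a factor of four of the usual error bound $\operatorname{dist}(x_k,S_{\rm a}\cap S_{\rm e})\le\kappa\nu_k$. Part (a) is cheaper per iteration, but its correction becomes small only once $\nu_k\ll\eta$.

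**Remark 5.1** (Scope).

(a) Condition (3.1) requires an interior point of $C$, but not of $C_0$. Equality constraints, such as the zero-sum constraint of the latent fused lasso in [1], are covered only when they can be included in the simple set $C_0$.

(b) The lower bounds concern sets known only through their projections. Explicit structure, such as a known Slater point or a box that can be shrunk directly, can make randomization unnecessary.

(c) The constants have not been optimized. The relative tolerance $\eta/R$ corresponds to $O(\log^2(2\kappa d/\delta))$ binary digits, which exceeds ordinary double precision. We have not analyzed rounding errors or run numerical experiments.

## 6. Conclusion

Under Slater's condition and in exact arithmetic, averaging the midpoints of approximately fitted random chords solves the split feasibility problem exactly with $O(\kappa\log^{3/2}(2\kappa d))$ expected oracle calls. Deterministic algorithms need $\Omega(\kappa^2)$ calls once $d\ge\kappa^2$. The same construction makes all constraints of a strictly feasible cLiGME model early while preserving convergence to a global minimizer. Closing the factor $\log d$ between the randomized upper and lower bounds remains open.
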